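# Learning symmetries at a distance: Multiple squares distill entanglement from unknown pure states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $N$ parties hold identical copies of an unknown pure state and can communicate only classically. Choose a set of at least two targets, and assume that every cut splitting it has purity at most $1-\varepsilon$. We show that $O(N/\varepsilon)$ copies and one round of communication give the targets an exact, heralded GHZ state with high probability, for any finite local dimensions. The protocol uses the multiple-squares group $\mathcal D_4^N$, acting on four copies placed at the corners of a square. When all parties are targets, $\tilde O(N+1/\varepsilon)$ copies give any constant fidelity below one. Up to logarithms, the first bound is worst-case optimal for two targets and the second for $N$ targets. As a consequence, a pure state with purity at most $1-\varepsilon$ across every cut can be moved to a single party with polynomial overhead. Without any entanglement promise, the state hidden subgroup problem for any finite group acting on-site on a pure state can be solved from polynomially many copies by local operations and classical communication.

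## I. Introduction

The state hidden subgroup problem asks for the symmetries of a quantum state, given copies of it. Its abelian case is efficiently solvable, and includes finding hidden cuts and learning Pauli stabilizers [1, 2].

**Definition 1 (StateHSP [1]).** Let $U$ be a unitary representation of a finite group $G$, and let $H\le G$ be unknown. We receive copies of a state $|\Psi\rangle$ fixed by $U(h)$ for all $h\in H$, with $|\langle\Psi|U(g)|\Psi\rangle|\le1-\varepsilon$ for all $g\notin H$. The task is to find $H$.

Lee, Gross, Fukami and Jiang solved a non-abelian case, which describes stabilizers conjugated by $T$ gates. Their group is $\mathcal D_4^N$, the symmetry group of $N$ squares.

**Fact 1 (Multiple-squares StateHSP [3]).** A hidden involution of $\mathcal D_4^N$, in the doubled representation on $N$ two-qubit sites, can be found in polynomial time from $\tilde O(N^2/\varepsilon^2)$ copies.

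The algorithm behind Fact 1 never entangles two different sites. Each site acts on its own share of the copies, and only classical bits are compared. It would therefore work if the sites were distant laboratories restricted to local operations and classical communication (LOCC). Which other symmetries can be learned in this way?

For pure states, and as far as the number of copies is concerned, we show that all finite on-site symmetries can. The explanation again involves multiple squares. Four copies of *any* pure state form an instance of the StateHSP over $\mathcal D_4^N$, in which the diagonal $\mathcal D_4$ is a known symmetry. The parity sampling of Ref. [3], applied to this instance, can be turned into a procedure that produces perfect entanglement between the laboratories. They can then teleport.

### Outline of work

Section II defines the distillation problem and reviews earlier work. Sections III and IV describe the representation and the algorithm. Section V states upper and lower bounds on the number of copies and derives them from five propositions, which are proved in Sec. VI. Section VII applies the algorithm to collective measurements and to the StateHSP.

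## II. Setup

### A. Problem and motivation

There are $N\ge2$ sites with finite-dimensional spaces $\mathcal H_n$. They share identical copies of an unknown pure state $|\Psi\rangle\in\bigotimes_n\mathcal H_n$, and no other entanglement. For $S\subseteq[N]$, let $\rho_S$ be the reduced state. We say that $S$ *splits* $A$ if $\emptyset\ne S\cap A\ne A$.

**Definition 2 (Blind distillation).** We are given a set $A\subseteq[N]$ of at least two *targets* and a number $\varepsilon\in(0,1/2]$, with the promise
$$
\operatorname{Tr}\rho_S^2\le1-\varepsilon\quad\text{for every }S\text{ that splits }A. \tag{1}
$$
The task is to prepare, by LOCC, the state $|\mathrm{GHZ}\rangle=(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ with one qubit at each target. The other sites are *helpers*.

The *fidelity* of a protocol is $\langle\mathrm{GHZ}|\xi|\mathrm{GHZ}\rangle$, where $\xi$ is its output averaged over measurement outcomes. Some promise is needed, since an input that is separable across a cut splitting $A$ allows fidelity at most $1/2$. The problem arises in three settings.

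*(a) Distributed symmetry learning –* A general StateHSP solver controls the group action on all sites from one register. Distant sites need entanglement to do this, and the unknown state is their only source of it.

*(b) Localizing entanglement –* Measuring the helpers can leave two targets entangled [4]. The resulting state depends on $\Psi$ and on the outcome, and a given outcome may recur only after exponentially many trials. This is the postselection problem [5]. Blind distillation asks for a pair whose state is known on the first successful trial.

*(c) Collective measurements without a quantum network –* With enough EPR pairs, one site can collect whole copies of $\Psi$ and run any learning or testing algorithm on them.

### B. Connection to previous work

For a *known* pure state, the asymptotic rate at which helpers can localize EPR pairs is the minimum entanglement over cuts separating the two targets [6, 7]. Learning a general state first takes exponentially many copies in $N$.

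For *unknown* states, the closest results concern two parties. Hayashi and Matsumoto extract exact maximally entangled states from the permutation symmetry of the copies [8], and Matsumoto uses that entanglement to teleport the copies themselves [9]. We take both ideas from them. Their protocols cannot simply be applied across a cut, because each side would have to be one laboratory. Botero and Mejía extended Ref. [8] to many parties. They found that the output generally depends on the unknown state, although it does not for the W class [10]. Recent universal distillation theorems cover mixed states, but are bipartite and asymptotic at fixed dimension [11, 12]. We know of no earlier protocol that treats general unknown $N$-party pure states with polynomially many copies. Fact 1 has been extended to certain nilpotent groups in Ref. [13], which is about efficient algorithms, whereas our StateHSP result is about locality and copy count.

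Several ingredients are borrowed. Site-by-site swap tests underlie the product test [14] and the hidden-cut algorithm [1], from which we take the null space estimate. Using linear dependencies among parity samples comes from Ref. [3]. Keeping the order of two samples in superposition is the quantum form of von Neumann's unbiasing trick [15]. The way in which many squares combine also resembles superactivation of bound entanglement [16].

## III. Representation preliminaries

*Four copies on a square –* Arrange $4M$ copies into $M$ squares with corners $0,1,2,3$. The group $\mathcal D_4$ is generated by $s=(0\,1\,2\,3)$ and $r=(0\,2)$. Each site can permute its own four registers in a square, which gives a representation of $\mathcal D_4^N$.

Let $Z_{n,m}$ and $Z'_{n,m}$ apply the diagonal reflections $r=(0\,2)$ and $rs^2=(1\,3)$ at site $n$ of square $m$. Let $X_n$ apply $rs=(0\,1)(2\,3)$ at site $n$ of *all* squares. The operators $Z_{n,m},Z'_{n,m}$ all commute, and
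$$
X_nZ_{n,m}X_n=Z'_{n,m}. \tag{2}
$$
The operators $\prod_nZ_{n,m}$, $\prod_nZ'_{n,m}$ and $\prod_nX_n$ permute whole copies, so they fix $|\Psi\rangle^{\otimes4M}$.

*The classical experiment –* For the analysis, imagine measuring every $Z_{n,m}$ and $Z'_{n,m}$, with outcomes $(-1)^{u_n^m}$ and $(-1)^{v_n^m}$. The vectors $u_n,v_n\in\mathbb Z_2^M$ are the *records* of site $n$. The $2M$ *rows* $u^m,v^m\in\mathbb Z_2^N$ come from disjoint pairs of copies, so they are independent and identically distributed.

A set in a subscript denotes a sum modulo 2, as in $u_S=\sum_{n\in S}u_n$. The swap test gives
$$
\mu(S):=\Pr[u_S^m=1]=\tfrac12\left(1-\operatorname{Tr}\rho_S^2\right). \tag{3}
$$
In particular $u_{[N]}=v_{[N]}=0$ and $\mu\le1/2$. For disjoint sets, $\mu(S\cup S')\le\mu(S)+\mu(S')$.

*The orientation qubit –* Sort the two records of site $n$ lexicographically as $p_n\le q_n$, and put $\pi_n=p_n+q_n$. The bit $\pi_n^m$ is the outcome of the central element $s^2$, and so is the parity sample of Ref. [3]. Define the *orientation* $o_n\in\mathbb Z_2$ by
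$$
u_n=p_n+o_n\pi_n, \tag{4}
$$
with $o_n=0$ if $\pi_n=0$.

Let $\mathcal K_n$ be the local eigenspace with $(u_n,v_n)=(p_n,q_n)$. By Eq. (2), the eigenspace with the records exchanged is $X_n\mathcal K_n$. If $\pi_n\ne0$, the map $|o\rangle|\kappa\rangle\mapsto X_n^o|\kappa\rangle$ identifies $\mathbb C^2\otimes\mathcal K_n$ with the sum of these two orthogonal spaces. We call the first factor the *orientation qubit*. Its computational basis labels $o_n$, and $X_n$ acts as Pauli $X$ on it and trivially on $\mathcal K_n$.

## IV. Algorithm

Terms in bold are defined in Sec. IV B.

### A. The multiple-squares distillation algorithm

1. Every site performs the **unordered-record subroutine** and broadcasts $(p_n,q_n)$. Each helper also measures $X_n$ and broadcasts the sign.
2. The targets compute a guess $\hat o$ for the orientations from the announced pairs, using the **linear decoder** or the **walk decoder**. They abort if the decoder fails or if some target has $\pi_n=0$.
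3. Each target applies $X^{\hat o_n}$ to its orientation qubit. If the helpers' signs multiply to $-1$, the first target also applies Pauli $Z$. These qubits are the output.

No site's measurement depends on a message from another site.

### B. Subroutines

**Definition 3 (Unordered-record subroutine).** Site $n$ computes $u_n$ and $v_n$ into two ancilla registers with $2M$ coherent swap tests. It computes into a further qubit whether $u_n>v_n$. Controlled on this qubit, it applies $X_n$ and exchanges the two registers. It then measures the two registers.

This measures the unordered pair $\{u_n,v_n\}$, and the unmeasured ancilla is the orientation qubit. The circuit has $\mathrm{poly}(M,\log\dim\mathcal H_n)$ gates.

**Definition 4 (Linear decoder).** Find a solution $\hat o\in\mathbb Z_2^N$ of
$$
\sum_n\hat o_n\pi_n=\sum_np_n, \tag{5}
$$
together with the null space $K=\{S\subseteq[N]:\pi_S=0\}$. Fail if some $S\in K$ splits $A$, which can be checked on a basis.

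The second decoder is for $A=[N]$ and error probability $\delta\in(0,1)$. It keeps a partition of the sites into blocks within which relative orientations are already known, and merges blocks that tend to have odd parity in the same squares. Its parameters are
$$
L=\lceil4\ln N\rceil,\qquad \nu=\frac1{100L},\qquad \lambda=\ln\frac{8N}{\varepsilon\delta},\qquad J=\lceil200\lambda^2\rceil,
$$
$$
M_0=\left\lceil14400L^3\left(N+\ln\tfrac2\delta\right)\right\rceil,\qquad M_1=\left\lceil\frac{30\lambda}{\nu\varepsilon}\right\rceil,\qquad M=M_0+JM_1 .
$$
The partition *generated* by a family of sets puts two sites in one block when no member of the family separates them.

**Definition 5 (Walk decoder).** Compute $\hat o$ and $K$ from Eq. (5) on the first $M_0$ squares, and start with the partition generated by $K$. While more than one block remains, run the following stage on $M_1$ unused squares. Fail if $J$ stages do not suffice.

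1. Build a multigraph on the blocks. In each square $m$, an even number of blocks have $\pi_B^m=1$. Pair them by a fixed rule, and add an edge for each pair. Give the edge $BB'$ the sign $(-1)^{\hat u_B^m+\hat u_{B'}^m}$, where $\hat u_n=p_n+\hat o_n\pi_n$. Fail if a block has degree zero.
2. Let $W$ be the transition matrix of the simple random walk on this multigraph. Let $\tilde W$ be the same matrix with each edge counted with its sign.
3. Call an edge *short* if, for some ordering $B,B'$ of its ends and some $0\le t<L$,
$$
\|W^{t+1}(B,\cdot)-W^t(B',\cdot)\|_1\le1 .
$$
Label it with the $\sigma\in\{\pm1\}$ minimizing $\|\tilde W^{t+1}(B,\cdot)-\sigma\tilde W^t(B',\cdot)\|_1$ for that ordering and $t$.
4. Choose a rooted spanning tree in each connected component of the graph of short edges. Complement $\hat o$ on every block whose path to the root has label product $-1$. Merge each component into one block.

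## V. Main theorems and supporting results

**Theorem 1 (Exact distillation).** Run the algorithm with the linear decoder on $4\lceil2(N+\ln(1/\delta))/\varepsilon\rceil$ copies of a pure state. Whenever it does not abort, its output is exactly $|\mathrm{GHZ}\rangle$. Under promise (1), it aborts with probability at most $\delta$.

**Theorem 2 (All sites as targets).** Under promise (1) with $A=[N]$, the algorithm with the walk decoder has fidelity at least $1-\delta$ and uses
$$
O\!\left((N+1/\varepsilon)\log^4\frac{N}{\varepsilon\delta}\right)
$$
copies.

Both decoders run in time polynomial in $N$ and $M$. The next theorem shows that further rounds of communication cannot improve these bounds by more than logarithmic factors in the cases $|A|=2$ and $A=[N]$, respectively.

A *$k$-batch protocol* receives the copies $k$ at a time and may process each batch by arbitrary LOCC. Between batches the helpers keep only classical data, while the targets have unlimited quantum memory.

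**Theorem 3 (Lower bounds).** Let $N$ be sufficiently large and $\varepsilon\le1/4$. Suppose an LOCC protocol uses $T$ copies and has fidelity at least $2/3$ on every state satisfying (1).

1. For $|A|=2$, there are local dimensions for which $T=\Omega(N/(\varepsilon\log N))$.
2. For $A=[N]$ and qubit sites, $T=\Omega(N/\log N+1/\varepsilon)$.
3. For $|A|=2$ and qubit sites, a $k$-batch protocol with $k\le N/(20\log_2N)$ needs $T\ge2^{N/10}$.

At constant $\varepsilon$, the cost thus drops from exponential to linear as the batch size grows from order $N/\log N$ to order $N$.

*Distillation reduces to classical decoding –* The symmetry $\prod_nX_n$ supplies the phase of the GHZ state. It remains to find the orientations up to a common flip.

**Proposition 1.** Condition on announced pairs for which the algorithm does not abort. Its fidelity equals the probability, in the classical experiment conditioned on the same pairs, that $\hat o+o$ is constant on $A$.

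*Entangled cuts leave the null space –* This estimate is of the kind used in Ref. [1].

**Proposition 2.** If $K$ is computed from $M$ squares, then $K$ contains a set with $\mu(S)\ge\mu_0$ with probability at most $2^Ne^{-\mu_0M}$.

*Weakly entangled cuts can be combined –* The error grows linearly in the number of cuts, even though the number of blocks may grow exponentially.

**Proposition 3.** Suppose $\mu(S_i)\le\eta^2/4$ for $i=1,\dots,j$, where $216j^3\eta^2\le1$. Then there is a vector $\Phi$, a product over the partition generated by the $S_i$, with $\|\Phi\|\le1$ and $\|\Psi-\Phi\|\le3j\eta$.

*Each stage of the walk decoder makes progress –* Call $\hat o$ *aligned* if $\hat o+o$ is constant on each block. Call a partition *quiet* if a random row has even parity on all blocks simultaneously with probability at least $1-\nu$. Merging blocks preserves quietness. Define the potential
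$$
V=\sum_B\mu(B)^{1-1/\lambda}.
$$

**Proposition 4.** Assume (1) with $A=[N]$, and consider a stage that starts from a given quiet partition with at least two blocks. With probability at least $1-3Ne^{-10\lambda}$ over the records of that stage's squares, all of the following hold: every block has positive degree, an aligned $\hat o$ remains aligned after merging, and $V$ is multiplied by at most $1-1/(192\lambda)$.

*Small batches of a random state are useless –* This is the source of the exponential bound.

**Proposition 5.** Let $\Psi$ be Haar random on $N$ qubits and $A=\{1,2\}$. Every $k$-batch protocol on $T$ copies has average fidelity at most
$$
\frac12+T(k!)^2\left(\frac34\right)^{(N-2)/2}+\frac{3\cdot4^kT^2}{2^N}. \tag{6}
$$

**Proof of Theorem 1.** Since $u_{[N]}=0$, Eq. (4) shows that the true orientation $o$ solves Eq. (5). Hence $\hat o+o$ is the indicator of a set in $K$. If no such set splits $A$, then $\hat o+o$ is constant on $A$ with certainty. In that case also $\pi_n\ne0$ for $n\in A$, because $\{n\}$ splits $A$. Proposition 1 gives fidelity one. Proposition 2 with $\mu_0=\varepsilon/2$ bounds the probability of aborting by $\delta$. ∎

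**Proof of Theorem 2.** As above, the initial $\hat o$ is aligned. Put $\eta^2=1/(3600L^3)$. By Proposition 2, with probability at least $1-\delta/2$ every $S\in K$ has $\mu(S)\le\eta^2/4$. Assume this holds.

A uniform element of $K$ separates two sites in different blocks with probability $1/2$. Since $\binom N22^{-L}<1$, some $L$ elements of $K$ generate the initial partition. Proposition 3 then gives a product vector $\Phi$ with $\|\Psi-\Phi\|\le3L\eta$. The swap of any one block fixes $\Phi^{\otimes2}$. A row is therefore odd on some block with probability at most
$$
\|\Psi^{\otimes2}-\Phi^{\otimes2}\|^2\le(6L\eta)^2=\nu .
$$
So all partitions that occur are quiet.

The partition at the start of a stage depends only on the parities in earlier squares, and is independent of that stage's records. The conclusions of Proposition 4 therefore hold in every stage, except with probability $3NJe^{-10\lambda}\le\delta/2$. Initially $V\le N$, and $V\ge\varepsilon$ as long as two blocks remain. Since $Ne^{-J/(192\lambda)}<\varepsilon$, the decoder reaches a single block, with $\hat o$ aligned.

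On this event no $\pi_n$ vanishes, since $\{n\}$ would otherwise be a block of degree zero in the first stage. Proposition 1 now gives the fidelity. Finally, $M_0=O(N\lambda^4)$ and $JM_1=O(\lambda^4/\varepsilon)$. ∎

**Proof of Theorem 3.** *Part 1.* Let $\ell=\lceil\log_2N\rceil+3$ and $R=\lfloor(N-2)/(\ell-1)\rfloor$. Join the targets by $R$ paths of $\ell$ links each, through distinct helpers. Unused sites are in product states. Each link carries the two-qubit state
$$
\sqrt{1-w}\,|00\rangle+e^{i\varphi}\sqrt w\,|11\rangle,\qquad w=2\varepsilon/R,
$$
with its own uniformly random phase. A cut separating the targets crosses at least $R$ links, so its purity is at most $(1-w)^R\le e^{-2\varepsilon}\le1-\varepsilon$.

Averaging over $\varphi$ turns the $T$ copies of a link into a mixture that is the all-zero state with probability $(1-w)^T$. If $T\le R/(4\varepsilon)$, this probability is at least $1/2$, independently for each link. Except with probability $R2^{-\ell}\le1/8$, every path has such a link, and the input is a product across a cut separating the targets. The fidelity is then at most $1/2+1/8<2/3$.

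*Part 3.* With probability $1-o(1)$, every nontrivial reduced state of a Haar-random $N$-qubit state has all eigenvalues at most $3/4$ [17, Lemma 5]. Such states satisfy (1), so the protocol has Haar-average fidelity at least $2/3-o(1)$. In the stated range of $k$, both $(k!)^2$ and $4^k$ are at most $2^{N/10}$. Since $\frac12\log_2\frac43>\frac15$, the bound (6) is $1/2+o(1)$ when $T\le2^{N/10}$.

*Part 2.* LOCC converts a GHZ state into an EPR pair, and this conversion cannot lower the fidelity. The argument for Part 3, with a single batch, gives $T>N/(20\log_2N)$. For the other term, take $\sqrt{1-\varepsilon}\,|0^N\rangle+e^{i\varphi}\sqrt\varepsilon\,|1^N\rangle$ with a random phase, which satisfies (1). Its $T$ copies average to a mixture that is the all-zero state with probability at least $1-\varepsilon T$. The fidelity is at most $1/2+\varepsilon T$, so $T\ge1/(6\varepsilon)$. ∎

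## VI. Proofs

### A. Distillation reduces to classical decoding

**Proof of Proposition 1.** By Eq. (2), all measurements in Step 1 commute with $\prod_nX_n$, so this operator still fixes the state afterwards. The targets' orientation qubits thus lie in an eigenspace of $X^{\otimes|A|}$, with eigenvalue the product of the helpers' signs. After Step 3 the eigenvalue is $+1$.

The span of $|0\cdots0\rangle$ and $|1\cdots1\rangle$ has an orthonormal basis consisting of $|\mathrm{GHZ}\rangle$ and a vector with $X^{\otimes|A|}=-1$. The fidelity is therefore the probability that all output qubits agree when measured in the computational basis.

That measurement returns $o_n+\hat o_n$ at target $n$. Together with the announced pair, it amounts to measuring the records of that target. The helpers' $X_n$ measurements act on other sites, and do not change these statistics once their outcomes are averaged. The probability is thus the one in the classical experiment. ∎

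### B. Entangled cuts leave the null space

**Proof of Proposition 2.** Fix $S$ with $\mu(S)\ge\mu_0$. Independently for each square, $\pi_S^m=u_S^m+v_S^m$ equals $1$ with probability $2\mu(S)(1-\mu(S))\ge\mu_0$. Hence $\Pr[S\in K]\le e^{-\mu_0M}$. Take a union bound over $S$. ∎

### C. Weakly entangled cuts can be combined

**Proof of Proposition 3.** Set $\Phi_0=\Psi$. Given $\Phi_i$, a product over the partition generated by $S_1,\dots,S_i$, replace each factor by its leading Schmidt term across $S_{i+1}$, without renormalizing. The result $\Phi_{i+1}$ is a product over the refined partition. It is also a leading Schmidt term of $\Phi_i$, so its norm is at most one. We prove $\|\Psi-\Phi_i\|\le3i\eta$ by induction.

Regard vectors as matrices across the cut $S_{i+1}$. The largest eigenvalue of $\rho_{S_{i+1}}$ is at least its purity, and so at least $1-\eta^2/2$. Hence there are unit vectors $x,y$ such that $\chi=xy^\dagger$ satisfies $\|\Psi-\chi\|\le\eta$. Write
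$$
\Phi_i=\Phi_{i+1}+E,\qquad d=\|\Phi_i-\chi\|,\qquad d'=\|\Phi_{i+1}-\chi\|.
$$
Since $\Phi_{i+1}$ is a best rank-one approximation of $\Phi_i$, we have $\|E\|\le d$, and so $d'\le2d$.

Let $x_\perp$ and $y_\perp$ be the components of $x$ and $y$ orthogonal to the left and right singular vectors of $\Phi_{i+1}$. Projecting $\chi-\Phi_{i+1}$ on the left or on the right shows that $\|x_\perp\|,\|y_\perp\|\le d'$. The matrix $E$ is supported on these orthogonal complements. Therefore $\langle E,\Phi_{i+1}\rangle=0$ and $|\langle E,\chi\rangle|\le\|E\|d'^2$. This gives
$$
d^2\ge d'^2+\|E\|^2-2\|E\|d'^2\ge d'^2-d'^4\ge d'^2-16d^4,
$$
and hence $d'\le d+8d^3$.

By induction $d\le(3i+1)\eta\le3j\eta$, so $8d^3\le216j^3\eta^3\le\eta$. Thus $\|\Psi-\Phi_{i+1}\|\le d'+\eta\le(3i+3)\eta$. ∎

### D. Each stage of the walk decoder makes progress

**Proof of Proposition 4.** *Few edges are misleading.* Call an edge $BB'$ from square $m$ *false* if $u_B^m\ne u_{B'}^m$. Both ends have $\pi^m=1$, so in a false edge one end is odd in the row $u^m$ and the other is odd in the row $v^m$.

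The two rows are independent and the partition is quiet. A square therefore gives a false edge at $B$ with probability at most $2\nu\mu(B)$. It gives some edge at $B$ with probability between $\mu(B)$ and $2\mu(B)$. The promise gives $\mu(B)\ge\varepsilon/2$. By Chernoff bounds, each of the three inequalities
$$
\tfrac12\mu(B)M_1\le\deg B\le4\mu(B)M_1,\qquad \#\{\text{false edges at }B\}\le4\nu\mu(B)M_1 \tag{7}
$$
fails with probability at most $e^{-\nu\varepsilon M_1/3}\le e^{-10\lambda}$. Assume (7) for all blocks. The rest of the proof is deterministic.

*Short edges are labelled correctly.* Suppose $\hat o$ is aligned. Put $\omega_B=(-1)^{\hat o_n+o_n}$ for $n\in B$, and $\Omega=\operatorname{diag}(\omega_B)$. By Eq. (4), an edge $BB'$ that is not false has sign $\omega_B\omega_{B'}$. By (7), at most a fraction $8\nu$ of the edges at each block are false.

In the norm given by the largest $\ell_1$ norm of a row, it follows that $\|\Omega\tilde W\Omega-W\|\le16\nu$. Both matrices have norm at most one, so for $t\le L$,
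$$
\|\Omega\tilde W^t\Omega-W^t\|\le16\nu L=0.16 .
$$
For a short edge, the quantity minimized in Step 3 of Definition 5 is thus at most $1+0.32$ when $\sigma=\omega_B\omega_{B'}$. For the opposite sign it is at least $2-0.32$. Every label therefore equals $\omega_B\omega_{B'}$, and Step 4 preserves alignment.

*At least half of the edges are short.* We use a standard entropy argument for random walks (see Ref. [18]). Let $B_0,B_1,\dots$ be the stationary walk, so that $(B_0,B_1)$ is a uniform directed edge. Put $h_t=H(B_t\mid B_0)$, so $h_0=0$ and $h_L\le\ln N$. Stationarity and the Markov property give
$$
h_{t+1}-h_t=I(B_1;B_{t+1}\mid B_0)=\mathbb E\,D_{\rm KL}\!\left(W^t(B_1,\cdot)\,\middle\|\,W^{t+1}(B_0,\cdot)\right).
$$
For some $t<L$ this is at most $(\ln N)/L\le1/4$. By Pinsker's inequality, the divergence exceeds $1/2$ on every edge that is not short. Hence at least half of the edges are short.

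*The potential drops.* In each component, set aside one block with the largest $\mu$, and call the others *light*. Every short edge has a light end, so light blocks carry at least a quarter of the total degree. By (7),
$$
\sum_{B\text{ light}}\mu(B)\ge\frac1{32}\sum_B\mu(B)\ge\frac V{96}.
$$
The last step uses $\mu(B)^{-1/\lambda}\le(2/\varepsilon)^{1/\lambda}\le3$.

Let $\Sigma$ be the sum of $\mu(B)$ over one component. By subadditivity of $\mu$, the merged block contributes at most $\Sigma^{1-1/\lambda}=\sum_B\mu(B)\Sigma^{-1/\lambda}$ to the new potential. No summand exceeds the old contribution of its block. A light block has $\Sigma\ge2\mu(B)$, so its contribution shrinks by a factor of at most $2^{-1/\lambda}\le1-1/(2\lambda)$. The total decrease is at least $\frac1{2\lambda}\sum_{B\text{ light}}\mu(B)\ge V/(192\lambda)$. ∎

### E. Small batches of a random state are useless

We first make the batches independent, by a comparison like the one in Ref. [19]. We then hide a cut in each batch, following Ref. [17]. The first step uses Bombieri's inequality in its Gaussian form.

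**Lemma 1 ([20]).** If $f,g$ are homogeneous holomorphic polynomials and $z$ is a standard complex Gaussian vector, then $\mathbb E|f(z)g(z)|^2\ge\mathbb E|f(z)|^2\,\mathbb E|g(z)|^2$.

**Proof of Proposition 5.** Write $D=2^N$ and $\psi=|\Psi\rangle\langle\Psi|$.

*Making the batches independent.* In $\mathbb C^D$ we have $\mathbb E\|z\|^{2k}=D(D+1)\cdots(D+k-1)$. Apply Lemma 1 to linear functionals of $z^{\otimes k}$ and $z^{\otimes t}$. For every positive operator $F$ on $k$ copies, this gives
$$
\mathbb E\left[\operatorname{Tr}(F\psi^{\otimes k})\,\psi^{\otimes t}\right]\succeq\kappa\,\mathbb E\left[\operatorname{Tr}(F\psi^{\otimes k})\right]\mathbb E\left[\psi^{\otimes t}\right],\qquad \kappa=\prod_{i=0}^{k-1}\frac{D+i}{D+t+i}\ge1-\frac{kt}D .
$$
Consequently, for every measure-and-prepare channel $\mathcal M$,
$$
\tfrac12\left\|\mathbb E\left[\mathcal M(\psi^{\otimes k})\otimes\psi^{\otimes t}\right]-\mathbb E\left[\mathcal M(\psi^{\otimes k})\right]\otimes\mathbb E\left[\psi^{\otimes t}\right]\right\|_1\le\frac{kt}D. \tag{8}
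$$

We replace the batches in order, each by copies of a fresh Haar-random state. When we reach batch $j$, the earlier history is independent of $\Psi$. The protocol up to the end of batch $j$ is then a fixed channel $\Lambda$ from that batch to the classical data and the targets' memories.

The targets' share of the batch has dimension $b=4^k$. On this share, write the identity channel as $(b+1)\mathcal E_1-b\,\mathcal E_2$, where
$$
\mathcal E_1(Y)=\frac{Y+(\operatorname{Tr}Y)I}{b+1},\qquad \mathcal E_2(Y)=\frac{(\operatorname{Tr}Y)I}b .
$$
Both are measure-and-prepare channels: $\mathcal E_1$ measures in a Haar-random basis and prepares the observed vector. After either channel, the targets are separable from the helpers together with any reference system. LOCC preserves this, and the helpers finish with classical data only. So $\Lambda\circ\mathcal E_1$ and $\Lambda\circ\mathcal E_2$ are entanglement breaking, and hence measure-and-prepare.

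By Eq. (8), replacing batch $j$ changes the final output by at most $(2b+1)kT/D$ in trace distance. All $T/k$ replacements together cost at most $3\cdot4^kT^2/D$.

*Hiding a cut in each batch.* For a permutation $\alpha\in S_k$, let $P_\alpha$ permute the $k$ qubits of one site. Choose $S$ uniformly subject to $1\in S$ and $2\notin S$, and define
$$
\Gamma_0=D^{-k}\sum_\alpha P_\alpha^{\otimes N},
$$
$$
\Gamma=D^{-k}\,\mathbb E_S\sum_{\alpha,\beta}P_\alpha^{\otimes S}\otimes P_\beta^{\otimes S^c}=D^{-k}\sum_{\alpha,\beta}P_\alpha\otimes P_\beta\otimes\left(\frac{P_\alpha+P_\beta}2\right)^{\otimes(N-2)}.
$$
The operator $\Gamma_0$ is a multiple of $\mathbb E[\psi^{\otimes k}]$, with trace at least one. The operator $\Gamma$ is a positive combination of states that are products across cuts separating the targets. Its terms with $\alpha=\beta$ sum to $\Gamma_0$.

For $\alpha\ne\beta$ we have $2^{-k}\operatorname{Tr}P_\alpha^\dagger P_\beta\le1/2$. Cauchy–Schwarz then gives $2^{-k}\|(P_\alpha+P_\beta)/2\|_1\le\sqrt{3/4}$, so
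$$
\|\Gamma-\Gamma_0\|_1\le(k!)^2(3/4)^{(N-2)/2}.
$$
The same quantity bounds the trace distance between the normalized operators. Replacing every batch by $\Gamma/\operatorname{Tr}\Gamma$ costs at most the second term of (6).

Now condition on the cut in each batch. If the two targets are separable before a batch, given the classical data, the whole system is separable across that batch's cut. It remains so under LOCC, and the helpers then discard their quantum systems. By induction the final state of the targets is separable, so its fidelity is at most $1/2$. ∎

## VII. Extension to arbitrary measurements and symmetries

We now use the distilled pairs for teleportation. Let $Q=\sum_n\lceil\log_2\dim\mathcal H_n\rceil$ be the number of qubits in one copy.

### A. Gathering the state

**Theorem 4 (Gathering).** Let $T\ge1$ and $\zeta,\delta\in(0,1)$.

1. Assume (1) with $A=[N]$. From $O(TQ(N+\log(TQ/\delta))/\varepsilon)$ copies, site 1 can obtain exactly $|\Psi\rangle^{\otimes T}$, with heralded failure probability at most $\delta$. Every other site makes one fixed measurement and sends one classical message.
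2. For an arbitrary pure state, an LOCC protocol using $\mathrm{poly}(N,Q,T,1/\zeta,\log(1/\delta))$ copies outputs a partition of the sites, and moves each block's share of $T$ untouched copies to one site of that block. With probability at least $1-\delta$, the state $\Psi$ is within trace distance $\zeta$ of a pure product state over the blocks.

**Proof.** *Part 1.* For each qubit that site $n$ must send, run Theorem 1 with $A=\{1,n\}$ and error probability $\delta/(TQ)$, omitting Step 3. On success, the two orientation qubits form a Bell state determined by the announcements. Without waiting for any message, site $n$ measures its orientation qubit and the data qubit in the Bell basis. Site 1 receives all outcomes, checks that every run succeeded, and undoes the resulting Pauli operators.

*Part 2.* Put $\eta=\zeta/(15N^{3/2})$, and call $S$ *weak* if $\mu(S)<\eta^2/4$. For every pair of sites, run Theorem 1 a total of $TQ$ times, with that pair as targets, $\varepsilon=\eta^2/2$, and error probability $\delta/(N^2TQ)$. Join the pair if none of its runs aborts. Output the connected components, and teleport along a spanning tree of each. The EPR pairs are exact whether or not the promise holds.

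With probability at least $1-\delta$, every pair not separated by a weak set is joined. The output partition is then a coarsening of the one generated by the weak sets. At most $N$ weak sets suffice to generate the latter. Proposition 3 gives a product vector within $3N\eta\le\zeta$ of $\Psi$, and its normalization is within trace distance $\zeta$ of $\Psi$. ∎

For qubit sites, Part 1 lets any algorithm on copies of $\Psi$ be run by LOCC with a factor $\tilde O(N^2/\varepsilon)$ more copies and polynomial extra time. The blocks in Part 2 cannot be merged in general. Gathering a product $\phi\otimes\phi'$ of two $d$-dimensional states would allow a swap test between them, whereas estimating their overlap by LOCC requires $\Omega(\sqrt d)$ copies [19].

### B. Learning on-site symmetries

Unentangled blocks are no obstacle to learning on-site symmetries, because the relevant expectation values factorize. We use shadow tomography [21]: the expectations of $m$ given observables of norm at most one, in an unknown $d$-dimensional mixed state, can all be estimated to accuracy $\theta$ with probability $1-\delta$ from $\mathrm{poly}(\log m,\log d,1/\theta,\log(1/\delta))$ copies.

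**Corollary 1 (StateHSP by LOCC).** Let $\mathcal O$ be a finite list of operators $O=\bigotimes_nO_n$ with $\|O_n\|\le1$. For every pure state, an LOCC protocol estimates all $\langle\Psi|O|\Psi\rangle$ to accuracy $\theta$, with probability at least $1-\delta$, from $\mathrm{poly}(N,Q,\log|\mathcal O|,1/\theta,\log(1/\delta))$ copies. In particular, for any finite group $G$ with a representation $U(g)=\bigotimes_nU_n(g)$, the StateHSP can be solved by LOCC from $\mathrm{poly}(N,Q,\log|G|,1/\varepsilon,\log(1/\delta))$ copies.

**Proof.** Apply Part 2 of Theorem 4 with $\zeta=\theta/(8N)$ and error probability $\delta/2$. Write $O_B=\bigotimes_{n\in B}O_n$. Comparing each expectation with its value in the nearby product state gives
$$
\Big|\langle\Psi|O|\Psi\rangle-\prod_B\operatorname{Tr}(\rho_BO_B)\Big|\le2(N+1)\zeta\le\theta/2 .
$$
One site of block $B$ holds $\rho_B^{\otimes T}$. For a polynomially large $T$, shadow tomography of the Hermitian and anti-Hermitian parts estimates every $\operatorname{Tr}(\rho_BO_B)$ to accuracy $\theta/(2N)$, except with probability $\delta/(2N)$. Project these estimates onto the unit disc and multiply them over the blocks. This adds error at most $\theta/2$.

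For the StateHSP, take $\mathcal O=\{U(g):g\in G\}$ and $\theta=\varepsilon/3$. Output the elements whose estimate has modulus greater than $1-\varepsilon/2$. ∎

The corollary bounds the number of copies only. It makes no claim about running time.

## VIII. Conclusion

The locality of the multiple-squares algorithm extends, at polynomial cost in copies, to every finite on-site symmetry of a pure state. The $\mathcal D_4$ symmetry of four identical copies turns unknown entanglement into known EPR pairs and GHZ states in one round. Under promise (1), at constant error, the worst-case cost is $\tilde\Theta(N/\varepsilon)$ copies for two targets and $\tilde\Theta(N+1/\varepsilon)$ when all sites are targets.

Two questions remain open. We do not know whether the quadratic dependence on $N$ in gathering a copy is necessary. Our algorithms also assume identical pure copies, and we do not know whether blind distillation remains possible with polynomially many copies when each copy carries a constant amount of noise.
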